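# A Short Proof of the Optimality of KL-OSM for Stochastic Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stochastic matroid bandit, a learner repeatedly chooses a basis of a matroid and observes a Bernoulli reward from each of its elements. The main theorem of Talebi and Proutiere (AAMAS 2016) states that KL-OSM, the greedy algorithm run on KL-UCB indexes, has asymptotically optimal regret. We give a short, self-contained proof for the same algorithm and model. We bound the indexes in the limit along each sample path, read off the regret, and take expectations by Fatou's lemma. The proof needs no exchange bijection between bases and no self-normalized deviation inequality. It also covers a step that the published argument leaves unjustified. The one matroid lemma that we use gives a direct proof of the matching lower bound as well.

**Keywords:** Multi-Armed Bandits; Matroids; KL-UCB; Regret Analysis

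## 1. INTRODUCTION

Choosing a spanning tree of a network, or one product from each of several categories, amounts to choosing a basis of a matroid. When the value of each element must be learned from noisy observations, the task becomes a matroid bandit [12]. As in the classical Multi-Armed Bandit (MAB) problem [13], the best achievable regret after $T$ rounds grows as $\log T$, and the question is to find the constant.

Talebi and Proutiere [19] identified this constant, denoted below by $c(\theta)$, and proposed the KL-OSM algorithm to attain it. In every round, their analysis pairs the elements of the selected basis with those of the optimal one. It then splits the regret over rounds and pairs, and bounds the pieces with the estimates of Garivier and Cappé [7].

We argue instead along a single sample path. The optimal basis is played in all but $O(\log n)$ of the first $n$ rounds. Each time it is played, no outside element has a larger index than an element it could replace. The indexes have too little time to rise appreciably between such rounds, so this comparison holds in the limit for all rounds. The regret bound follows by adding up indexes.

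### Contributions

(a) We prove the regret upper bound for KL-OSM (Theorem 1) in three short steps. They rest on two elementary lemmas, both proved here. One follows from the augmentation property, and the other from the fact that a binomial probability is at most one.

(b) We deduce the matching lower bound (Theorem 2) from the same matroid lemma and a standard change of measure, without the theory of controlled Markov chains.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 state the two bounds, and Section 6 concludes. The proofs are in the appendix.

## 2. RELATED WORK

Kveton et al. [12] introduced matroid bandits and obtained logarithmic regret by means of a bijection between bases. The analysis in [19] is the closest to ours, and the only earlier one we know of for KL-OSM on general matroids. We compare the two in Section 4. Recently, Nguyen and Dam [17] attained $c(\theta)$, even with tied means, using a different algorithm that maintains and tests an exchange certificate. They also extend the lower bound to tied means.

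Uniform matroids correspond to bandits with multiple plays [1]. For these, Komiyama et al. [11] observed that sampling each sub-optimal action at the optimal rate does not by itself give optimal regret. Luedtke et al. [15] overcame this difficulty for KL-UCB by using a *lower* bound on the number of samples, which they obtain by a change of measure. Step 2 of our proof shares this idea, but reads the lower bound directly from the definition of the index. Sample-path analyses of single-play index policies, to which that step is also related, appear in [2, 4, 6].

Our two lemmas are versions of known facts. Lemma 1 is a weak consequence of symmetric basis exchange [3], though we prove it from the axioms. The series in the proof of Lemma 2 is essentially that of Honda [10], and a random time of finite mean is used similarly in [14, Chapter 10]. We bound the series by a moment estimate familiar from PAC-Bayesian theory [16, 18]. The change of measure for Theorem 2 is that of [13], in the form given in [8]. What we add is the short route from these facts to Theorem 1.

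## 3. MODEL AND OBJECTIVES

### 3.1 Matroid Structure

We write $X+i$ for $X\cup\{i\}$ and $X-i$ for $X\setminus\{i\}$.

DEFINITION 1. *A matroid on $E=\{1,\dots,d\}$ is a nonempty family of subsets of $E$, called independent, that is closed under taking subsets and has the augmentation property: if $X,Y$ are independent and $|X|>|Y|$, then $Y+k$ is independent for some $k\in X\setminus Y$.*

The maximal independent sets are called bases, and $\mathcal M$ denotes the set of bases. By augmentation, all bases have the same size $m$, and any independent set can be completed to a basis using elements of any given basis. Elements that belong to no basis are never played, and we delete them. For $w\in\mathbb R^d$, let $\mu_M(w)=\sum_{i\in M}w_i$.

### 3.2 MAB Model

Elements of $E$ are called actions, and bases are called arms. In round $n$, a policy $\pi$ selects an arm $M(n)$, and then collects and observes the rewards $X_i(n)$, $i\in M(n)$. Given the past and $M(n)$, each $X_i(n)$ is Bernoulli with unknown mean $\theta_i\in[0,1]$. The rewards within a round may have any joint law.

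We assume that $\mu_M(\theta)$ has a unique maximizer $M^\star\in\mathcal M$. This holds when the means are distinct, as assumed in [19]. With $\Delta_M=\mu_{M^\star}(\theta)-\mu_M(\theta)$, the regret is

$$R^\pi(T)=\mathbb E[S(T)],\qquad S(T)=\sum_{n=1}^T\Delta_{M(n)}.$$

For $i\notin M^\star$, the set of optimal actions that $i$ can replace is

$$\mathcal K_i=\{j\in M^\star: M^\star-j+i\in\mathcal M\}.$$

Completing $\{i\}$ from $M^\star$ shows that $\mathcal K_i\ne\emptyset$. Let $\sigma(i)$ be an element of $\mathcal K_i$ of smallest mean, and define

$$\bar\theta_i=\theta_{\sigma(i)}\quad(i\notin M^\star),\qquad \bar\theta_j=\theta_j\quad(j\in M^\star).$$

Since $M^\star$ is the unique optimum, $\bar\theta_i>\theta_i$ for $i\notin M^\star$. The constant of interest is

$$c(\theta)=\sum_{i\notin M^\star}\frac{\bar\theta_i-\theta_i}{\mathrm{kl}(\theta_i,\bar\theta_i)},$$

where $\mathrm{kl}(p,r)=p\log\frac pr+(1-p)\log\frac{1-p}{1-r}$. A term with $\bar\theta_i=1$ has an infinite denominator and equals zero.

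For $p\le r$ we have $\mathrm{kl}(p,r)=\int_p^r\frac{u-p}{u(1-u)}\,du$. Hence $\mathrm{kl}(p,r)$ increases when the interval $[p,r]$ is enlarged. Since $u(1-u)\le 1/4$, we also get

$$\mathrm{kl}(p,r)\ge \mathrm{kl}(p,q)+2(r-q)^2\qquad(p\le q\le r).\tag{1}$$

Taking $q=p$ and using $\mathrm{kl}(p,r)=\mathrm{kl}(1-p,1-r)$ gives Pinsker's inequality: $\mathrm{kl}(p,r)\ge2(p-r)^2$ for all $p,r\in[0,1]$.

## 4. THE KL-OSM ALGORITHM

Let $N_i(T)$ count the selections of action $i$ in rounds $1,\dots,T$. At the start of round $n$, the learner has $t_i(n)=N_i(n-1)$ observations of $i$, with average $\hat\theta_i(n)$. For $n\ge3$, put $f(n)=\log n+3\log\log n$ and define the index

$$\omega_i(n)=\max\big\{q\in[\hat\theta_i(n),1]:\ t_i(n)\,\mathrm{kl}(\hat\theta_i(n),q)\le f(n)\big\},$$

with $\omega_i(n)=1$ if $t_i(n)=0$. KL-OSM selects

$$M(n)\in\arg\max_{M\in\mathcal M}\mu_M(\omega(n)),$$

which the greedy algorithm computes [5]. Ties may be broken in any way. The choices in the first two rounds, where $f$ is undefined or negative, are arbitrary.

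The following is Theorem 1 of [19].

THEOREM 1. *The regret of $\pi=$ KL-OSM satisfies*

$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le c(\theta).$$

*Equivalently, $R^\pi(T)\le(1+\varepsilon)c(\theta)\log T+o(\log T)$ for every $\varepsilon>0$.*

REMARK 1. A bound for all horizons follows. For each instance and each $\varepsilon>0$, there is a constant $C$ such that

$$R^\pi(T)\le(1+\varepsilon)c(\theta)\log T+C\qquad\text{for all }T\ge1.$$

This is immediate if $c(\theta)>0$. If $c(\theta)=0$, all actions in every $\mathcal K_i$ have mean 1, and hence index 1. By Lemma 1 below, an action $i\notin M^\star$ is then selected after round 2 only if its index is 1, that is, only until its first zero reward. The regret is therefore bounded.

For $T\ge3$, we may also replace $C$ by the remainder $(d-m)(C_1\log\log T+C_2(\varepsilon)T^{-\beta(\varepsilon)})$ from the appendix of [19], by taking $C_1=\beta(\varepsilon)=1$ and $C_2(\varepsilon)$ large. Our proof does not give explicit values of $C$ or $C_2(\varepsilon)$.

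REMARK 2. The proof uses only that $f$ is nondecreasing, $f(n)\ge\log n$, and $f(n)\sim\log n$. It thus covers $f(n)=\log n$, the choice recommended for practice in [7].

**Comparison with the original proof.** The proof in [19] constructs an exchange bijection by an auxiliary algorithm and expands the regret as a sum over rounds and pairs of actions. It then invokes the self-normalized deviation inequality [7, Theorem 10] and two counting estimates [7, Lemmas 7 and 8]. We use none of these.

That proof, as printed, also omits a step. An action $i$ paired with $j\in\mathcal K_i$ costs $\theta_j-\theta_i$. The derivation of inequality (4) of [19] bounds the number of selections of $i$ and charges $\theta_{\sigma(i)}-\theta_i$ for each, although this is the *smallest* of the possible costs. For example, if any two of four actions with $\theta_1>\dots>\theta_4$ may be chosen, the arm $\{3,4\}$ is undercharged by $\theta_1-\theta_2$. Steps 2 and 3 below show that, almost surely, undercharged arms are played only finitely often.

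## 5. LOWER BOUND

A policy is uniformly good if its regret is $o(T^\alpha)$ for every $\alpha>0$ and every mean vector. The following is Theorem 2 of [19]. Together with Theorem 1, it shows that KL-OSM is asymptotically optimal.

THEOREM 2. *If the rewards of different actions are independent, every uniformly good policy $\pi$ satisfies*

$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge c(\theta).$$

## 6. CONCLUSION

Both bounds come from the vector $\bar\theta$. Since $M^\star$ remains optimal for the weights $\bar\theta$, every policy pays at least $\bar\theta_i-\theta_i$ per selection of $i$. Since the indexes of KL-OSM are bounded by $\bar\theta$ in the limit, it eventually pays no more. Passing to the limit before taking expectations keeps the proof short. An explicit second-order term would require a quantitative version of Step 2.

## APPENDIX

## A. PROOF OF THEOREM 1

We use two lemmas, whose proofs close this section.

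LEMMA 1. *Let $w\in\mathbb R^d$, and let $M$ be a basis maximizing $\mu_M(w)$. For each $i\in M\setminus M^\star$, there is $j\in\mathcal K_i$ with $w_i\ge w_j$.*

LEMMA 2. *For each $\delta\in(0,1/2)$, there is a random variable $L_\delta\ge3$ of finite mean such that, for all $i$ and $n$:*

*(a) if $t_i(n)\ge L_\delta$, then $|\hat\theta_i(n)-\theta_i|\le\delta$;*

*(b) if $n\ge L_\delta$, then $\omega_i(n)\ge\theta_i-\delta$.*

PROOF OF THEOREM 1. Let $\delta$ range over a sequence in $(0,1/2)$ decreasing to zero, with $\theta_i+\delta<\bar\theta_i-\delta$ for all $i\notin M^\star$. Almost surely, all the $L_\delta$ are finite. Fix such a sample path; the terms $O(\cdot)$ and $o(\cdot)$ may depend on it. By Lemma 2(a), $\hat\theta_i(n)\to\theta_i$ whenever $t_i(n)\to\infty$.

**Step 1: Sub-optimal actions are rarely selected.** Suppose that $i\in M(n)\setminus M^\star$ and $t_i(n)\ge L_\delta$, so that also $n\ge L_\delta$. By the two lemmas, $\hat\theta_i(n)\le\theta_i+\delta$ and, for some $j\in\mathcal K_i$,

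$$\omega_i(n)\ge\omega_j(n)\ge\theta_j-\delta\ge\bar\theta_i-\delta.$$

The definition of the index then gives $t_i(n)\,\mathrm{kl}(\theta_i+\delta,\bar\theta_i-\delta)\le f(n)$. Considering the last round $n\le T$ in which $i$ is selected, we obtain

$$N_i(T)\le 1+L_\delta+\frac{f(T)}{\mathrm{kl}(\theta_i+\delta,\bar\theta_i-\delta)}\qquad(i\notin M^\star,\ T\ge3).\tag{2}$$

**Step 2: The indexes in the limit.** We show that

$$\lim_{n}\omega_j(n)=\theta_j\quad(j\in M^\star),\qquad\limsup_{n}\omega_i(n)\le\bar\theta_i\quad(i\notin M^\star).\tag{3}$$

By (2), $M^\star$ is played in all but $O(\log n)$ of the first $n$ rounds. For $j\in M^\star$ we thus have $t_j(n)\sim n$, and Pinsker's inequality gives $2(\omega_j(n)-\hat\theta_j(n))^2\le f(n)/t_j(n)\to0$. This proves the first claim.

Now let $i\notin M^\star$. The second claim is trivial if $\bar\theta_i=1$, so take $q$ with $\bar\theta_i<q<1$. For large $n$, let $n'\le n$ be the last round in which $M^\star$ was played. Then $n-n'=O(\log n)$, so $f(n')\sim f(n)$. In round $n'$, the algorithm preferred $M^\star$ to $M^\star-\sigma(i)+i$. Hence, by the first claim, $\omega_i(n')\le\omega_{\sigma(i)}(n')<q$ for large $n$, and so

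$$t_i(n')\,\mathrm{kl}(\hat\theta_i(n'),q)>f(n').$$

The function $\mathrm{kl}(\cdot,q)$ is continuous and bounded on $[0,1]$. Therefore $t_i(n)\ge t_i(n')\to\infty$, and both $\hat\theta_i(n)$ and $\hat\theta_i(n')$ tend to $\theta_i<q$. It follows that

$$\mathrm{kl}(\hat\theta_i(n),\omega_i(n))\le\frac{f(n)}{t_i(n')}\le\frac{f(n)}{f(n')}\,\mathrm{kl}(\hat\theta_i(n'),q)=\mathrm{kl}(\hat\theta_i(n),q)+o(1).$$

By (1), $\limsup_n\omega_i(n)\le q$. Letting $q\downarrow\bar\theta_i$ proves (3).

**Step 3: The regret.** By (3) and the choice of $M(n)$,

$$\mu_{M^\star}(\theta)-o(1)\le\mu_{M^\star}(\omega(n))\le\mu_{M(n)}(\omega(n))\le\mu_{M(n)}(\bar\theta)+o(1).$$

There are finitely many arms, so $\mu_{M^\star}(\theta)\le\mu_{M(n)}(\bar\theta)$ for all large $n$. Subtracting $\mu_{M(n)}(\theta)$ and summing over $n$ gives

$$S(T)\le\sum_{i\notin M^\star}(\bar\theta_i-\theta_i)N_i(T)+O(1).$$

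We insert (2), divide by $\log T$, and let $T\to\infty$ and then $\delta\to0$. This yields $\limsup_T S(T)/\log T\le c(\theta)$ almost surely.

It remains to take expectations. Since $\Delta_M\le|M^\star\setminus M|=|M\setminus M^\star|$, we always have $S(T)\le\sum_{i\notin M^\star}N_i(T)$. By (2) with one fixed $\delta$, there is thus a deterministic constant $K$ such that

$$0\le S(T)/\log T\le dL_\delta+K\qquad(T\ge3).$$

The right-hand side is integrable, so the reverse Fatou lemma gives

$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le\mathbb E\Big[\limsup_{T\to\infty}\frac{S(T)}{\log T}\Big]\le c(\theta).\qquad\square$$

PROOF OF LEMMA 1. Complete $A=\{j\in M^\star:w_j>w_i\}$ to a basis $B\subseteq A\cup M$. By augmentation, $M-i+k$ is a basis for some $k\in B\setminus(M-i)\subseteq A+i$. The maximality of $M$ gives $w_k\le w_i$, so $k=i$. Thus $A+i\subseteq B$ is independent. Completing it from $M^\star$ gives a basis $M^\star-j+i$ with $j\in M^\star\setminus A$. Then $j\in\mathcal K_i$ and $w_j\le w_i$. □

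PROOF OF LEMMA 2. List the successive rewards observed from $i$, continuing with fresh Bernoulli($\theta_i$) draws if the list is finite. Since actions are selected before their rewards are drawn, this sequence is i.i.d. Let $\hat\theta_{i,s}$ be the average of its first $s$ terms. Each value $x=k/s$ of positive probability satisfies

$$\mathbb P[\hat\theta_{i,s}=x]\;e^{s\,\mathrm{kl}(x,\theta_i)}=\binom sk x^k(1-x)^{s-k}\le1.$$

Hence $\mathbb E[e^{s\,\mathrm{kl}(\hat\theta_{i,s},\theta_i)}]\le s+1$, and

$$Z=1+\sum_{i\in E}\sum_{s\ge1}e^{s\,\mathrm{kl}(\hat\theta_{i,s},\theta_i)-s\delta^2}$$

has finite mean. Set $L_\delta=Z/\delta^2$. Each term of the series is at most $Z$, so

$$\mathrm{kl}(\hat\theta_{i,s},\theta_i)\le\delta^2+\frac{\log Z}{s}\qquad(i\in E,\ s\ge1).\tag{4}$$

If $s\ge L_\delta$, the right-hand side is at most $2\delta^2$, and Pinsker's inequality gives (a).

For (b), let $n\ge L_\delta$ and $s=t_i(n)$. There is nothing to prove unless $s\ge1$ and $\hat\theta_{i,s}<\theta_i-\delta$. In that case, (1) and (4) give

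$$s\,\mathrm{kl}(\hat\theta_{i,s},\theta_i-\delta)\le s\big(\mathrm{kl}(\hat\theta_{i,s},\theta_i)-2\delta^2\big)\le\log Z\le\log n\le f(n),$$

so $\omega_i(n)\ge\theta_i-\delta$. □

## B. PROOF OF THEOREM 2

PROOF. Obtain $w$ from $\bar\theta$ by subtracting $\eta>0$ from each coordinate outside $M^\star$. Then $w_i<w_j$ for all $i\notin M^\star$ and $j\in\mathcal K_i$, so by Lemma 1 the basis maximizing $\mu_M(w)$ is $M^\star$. Letting $\eta\to0$ gives $\mu_M(\bar\theta)\le\mu_{M^\star}(\theta)$ for every arm $M$, that is,

$$\Delta_M\ge\sum_{i\in M\setminus M^\star}(\bar\theta_i-\theta_i).\tag{5}$$

Fix $i\notin M^\star$ with $\bar\theta_i<1$, and take $q\in(\bar\theta_i,1)$. Let $\lambda$ be $\theta$ with its $i$-th coordinate replaced by $q$. Under $\theta$, every arm containing $i$ loses at least $\bar\theta_i-\theta_i$ per round, by (5). Under $\lambda$, every arm omitting $i$ loses at least $q-\bar\theta_i$ against $M^\star-\sigma(i)+i$.

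Let $F=\{N_i(T)\le T/2\}$ and $\alpha\in(0,1)$. Since $\pi$ is uniformly good, Markov's inequality shows that $1-\mathbb P_\theta[F]$ and $\mathbb P_\lambda[F]$ are both $o(T^{\alpha-1})$.

By the chain rule and the independence of the rewards, the Kullback–Leibler divergence between the laws of the $T$-round history under $\theta$ and $\lambda$ equals $\mathbb E_\theta[N_i(T)]\,\mathrm{kl}(\theta_i,q)$. Passing from the history to the indicator of $F$ cannot increase the divergence. Using $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$, we get

$$\mathbb E_\theta[N_i(T)]\,\mathrm{kl}(\theta_i,q)\ge\mathrm{kl}(\mathbb P_\theta[F],\mathbb P_\lambda[F])\ge(1-\alpha-o(1))\log T.$$

Letting $T\to\infty$, and then $\alpha\downarrow0$ and $q\downarrow\bar\theta_i$, gives

$$\liminf_{T\to\infty}\frac{\mathbb E_\theta[N_i(T)]}{\log T}\ge\frac1{\mathrm{kl}(\theta_i,\bar\theta_i)}.$$

This also holds, trivially, when $\bar\theta_i=1$. By (5), $R^\pi(T)\ge\sum_{i\notin M^\star}(\bar\theta_i-\theta_i)\mathbb E_\theta[N_i(T)]$, and the theorem follows. □
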